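\documentclass[11pt, reqno, a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}

\title{On a Short Stability Proof for Second-Order $1$-bit Sigma-Delta
Quantization with Sparse Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Consider the greedy $1$-bit Sigma-Delta ($\Sigma\Delta$) scheme with the
second-order feedback filter $h=(1+\frac1k,0,\dots,0,-\frac1k)$ of length $k+1$,
where $k\ge3$, and with initial values in $[-1,1]$. The classical $\ell^1$
criterion guarantees its stability for inputs of amplitude at most $1-2/k$. Joy,
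Krahmer and Lupoli recently extended this range to all amplitudes below
$1-e^2/(k+1)^2$ for sufficiently oversampled bandlimited signals.

In this paper, we give a short elementary proof of their theorem. We compare the
increments of the state variable with a decreasing affine function, and find
that the scheme is stable for every input sequence $y$ with
\[
  \|y\|_\infty+2e\,\sup_n|y_{n+1}-y_n|\;\le\;1-\frac{e^2}{(k+1)^2}.
\]
Bernstein's inequality then gives the theorem with the same amplitude range, the
same bound on the state variable, and a smaller sufficient oversampling rate.
\end{abstract}

\section{Introduction}

A $1$-bit $\Sigma\Delta$ quantizer turns the samples of an oversampled signal
into a sequence of signs. It keeps track of past errors in a state variable and
feeds them back through a filter, so that they largely cancel when the signal is
reconstructed. The standard error estimates are proportional to the size of this
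state variable \cite{DD,Gunturk}. One therefore needs to know that the scheme is
\emph{stable}, meaning that the state stays bounded.

For second-order schemes, there are three classical routes to stability. The
first assumes a constant input and follows the parabolic arcs along which a
large state moves \cite{HZ,FF}. The second admits arbitrary inputs of amplitude
bounded away from $1$, but departs from the greedy quantization rule
\cite{Yilmaz,DD}. The third keeps the greedy rule and uses a long, sparse
feedback filter of small $\ell^1$ norm \cite{Gunturk,DGK}. For amplitude $a$, it
calls for a filter length of order $(1-a)^{-1}$.

Joy, Krahmer and Lupoli \cite{JKL} showed that a length of order $(1-a)^{-1/2}$
is enough if the input is bandlimited and sampled fast enough. Their proof
expands each excursion of the state in powers of a companion matrix, studies the
signs and growth of the entries, and identifies an extremal initial
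configuration, the \emph{critical trigger}. It then introduces a \emph{gap
function}, whose monotonicity, concavity and zero are used to control the effect
of a varying input. We are not aware of another proof.

The proof given here needs none of these objects. It rests on two observations.
First, the increments of the state obey a maximum principle along an excursion,
so a single induction bounds both the height and the duration of the excursion.
Second, the two resulting bounds are constant multiples of $(1-a)^{-1}$. The
condition that rules out an overshoot at the end of an excursion is then
\emph{linear} in the amplitude and in the step size of the input, and it can be
read off directly.

The paper is organized as follows. Section~\ref{sec:background} describes the
scheme, states the theorem, and explains which ideas come from \cite{JKL}.
Section~\ref{sec:proof} contains the proof, whose only non-elementary ingredient
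is Bernstein's inequality. Section~\ref{sec:conclusion} concludes.

\section{Background and Main Result}\label{sec:background}

\subsection{Sigma-Delta quantization with sparse filters}

As in \cite{JKL}, we use the Fourier transform
$\hat f(\xi)=\int_{\mathbb R}f(t)e^{-2\pi i\xi t}\,dt$ and consider real-valued
signals in
\[
  PW_1(\mathbb R):=\bigl\{f\in L^2(\mathbb R)\ :\
  \operatorname{supp}\hat f\subset[-\tfrac12,\tfrac12]\bigr\}.
\]
Fix an integer $k\ge3$ and put $\rho:=1+\frac1k$. Given an input
$(y_n)_{n\ge0}$ and initial values $v_{-k-1},\dots,v_{-1}\in[-1,1]$, the greedy
scheme with G\"unt\"urk's filter $h=(\rho,0,\dots,0,-\frac1k)$ \cite{Gunturk}
computes, for $n\ge0$,
\begin{align}
  q_n&=\operatorname{sign}\bigl(\rho\,v_{n-1}-\tfrac1k\,v_{n-k-1}+y_n\bigr),
  \label{eq:rule}\\
  v_n&=\rho\,v_{n-1}-\tfrac1k\,v_{n-k-1}+y_n-q_n,\label{eq:rec}
\end{align}
where $\operatorname{sign}(0)=1$. These assumptions on $k$ and on the initial
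values are in force throughout the paper.

The $\ell^1$ criterion (see \cite{SS,Gunturk}) takes the following form for this
filter.

\begin{prop}\label{prop:classical}
If $\|y\|_\infty\le1-\frac2k$, then $\|v\|_\infty\le1$.
\end{prop}

\begin{proof}
If all states before $v_n$ lie in $[-1,1]$, then the argument $x$ of the sign in
\eqref{eq:rule} satisfies $|x|\le\rho+\frac1k+\|y\|_\infty\le2$. Hence
$|v_n|=|x-\operatorname{sign}(x)|\le1$.
\end{proof}

\subsection{Stability beyond the \texorpdfstring{$\ell^1$}{l1} criterion}

Following \cite{JKL}, we set
\[
  \alpha:=\frac{\rho}{k},\qquad \mu:=\frac2k\,\rho^{k-1},\qquad
  \gamma:=\rho\Bigl(1-\frac1{2k}\Bigr)=\alpha\Bigl(k-\frac12\Bigr),
\]
and, for $1-\frac2k<a<1$,
\[
  M(a):=a+\frac2k+\frac{\bigl(\mu-\gamma(1-a)\bigr)^2}{2\alpha(1-a)}\;>\;1 .
\]

\begin{theorem}[Stability for bandlimited signals]\label{thm:main}
Let $k\ge3$, and let $f\in PW_1(\mathbb R)$ be real-valued with
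$a:=\|f\|_\infty<1-\frac{e^2}{(k+1)^2}$. Apply the scheme
\eqref{eq:rule}--\eqref{eq:rec}, with initial values in $[-1,1]$, to the samples
$y_n=f(n/\lambda)$.
\begin{itemize}
\item[i)] If $a\le1-\frac2k$, then $\|v\|_\infty\le1$ for every $\lambda>0$.
\item[ii)] If $a>1-\frac2k$, then $\|v\|_\infty\le M(a)$ for every
\[
  \lambda\;\ge\;\lambda_1:=\frac{2\pi e\,a}{1-\frac{e^2}{(k+1)^2}-a}.
\]
\end{itemize}
\end{theorem}

The main theorem of \cite{JKL} (Theorem~4.22 there) asserts the same bounds for
\[
  \lambda\;\ge\;\lambda_0:=
  \frac{16e\,a}{k(1-a)\bigl(1-\frac{e^2}{(k+1)^2}-a\bigr)} .
\]
It is contained in Theorem~\ref{thm:main}, because in case ii) we have
$k(1-a)<2$ and thus
\[
  \frac{\lambda_0}{\lambda_1}=\frac{8}{\pi k(1-a)}>\frac4\pi>1 .
\]
Near the top of the amplitude range this ratio is of order $k$.

Several ideas below are due to Joy, Krahmer and Lupoli. The parabola that bounds
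an excursion is the one in \cite[Proposition~4.12]{JKL}, and the lower bound on
the input at the start of an excursion appears in \cite[Lemma~4.20]{JKL}. The
plan of examining the first time at which the state passes quickly from above
$1$ to below $-1$ is that of \cite[Proposition~4.23]{JKL}. A moving average also
occurs in \cite[Lemma~4.7]{JKL}, for the differences of the entries of the
matrix powers. What is new is the direct comparison argument for the state
itself (Lemma~\ref{lem:traj}) and the linear criterion that replaces the gap
function (Proposition~\ref{prop:slow}). No result of \cite{JKL} is assumed.

\section{Stability of Sparse Second-Order Filters}\label{sec:proof}

\subsection{Problem setup}

Since $x-\operatorname{sign}(x)>1$ forces $x>0$, and
$x-\operatorname{sign}(x)<-1$ forces $x<0$, the greedy rule has the familiar
property (cf.\ \cite{Yilmaz})
\begin{equation}\label{eq:sat}
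  v_n>1\ \Longrightarrow\ q_n=1,\qquad\qquad
  v_n<-1\ \Longrightarrow\ q_n=-1 .
\end{equation}
In Sections~\ref{sec:traj} and~\ref{sec:slow} we use only \eqref{eq:rec},
\eqref{eq:sat} and the bound on the initial values. All three are preserved
under $(v,y,q)\mapsto(-v,-y,-q)$, which justifies our appeals to symmetry. In
these two sections we fix $a\in(1-\frac2k,1)$ and write
\[
  \eps:=1-a>0,\qquad \eta:=\frac2k-\eps>0,\qquad c:=2-\frac2k .
\]

\subsection{Height and duration of a trajectory}\label{sec:traj}

\begin{lemma}\label{lem:traj}
Let $0\le s\le m$. Suppose that $y_s,\dots,y_m\le a$ and
\[
  v_{s-k-1},\dots,v_{s-1}\ge-1,\qquad v_{s-1}\le1,\qquad v_s,\dots,v_m>1 .
\]
Then
\[
  1+y_s>c,\qquad v_m\le M(a),\qquad m-s+k+1<\frac{2\mu}{\alpha\eps}.
\]
\end{lemma}

\begin{proof}
Shift the indices so that $s=0$. By \eqref{eq:rec} and \eqref{eq:sat}, the
increments $d_n:=v_n-v_{n-1}$ satisfy
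\begin{equation}\label{eq:incr}
  d_n=\tfrac1k(v_{n-1}-v_{n-k-1})+y_n-1
  \le\tfrac1k(v_{n-1}-v_{n-k-1})-\eps,\qquad 0\le n\le m .
\end{equation}
In particular $0<d_0\le\frac2k+y_0-1\le\eta$, which gives $1+y_0>c$. We claim
that
\begin{equation}\label{eq:line}
  d_n\le\ell_n:=\mu-\alpha\eps\,(n+k-1),\qquad 0\le n\le m .
\end{equation}

For $n<k$, we insert $v_{n-k-1}\ge-1$ and $v_{n-1}\le1+\sum_{j=0}^{n-1}d_j$ into
\eqref{eq:incr} and get $d_n\le\eta+\frac1k\sum_{j=0}^{n-1}d_j$. By induction,
$d_n\le\eta\rho^n$. Bernoulli's inequality $\rho^{n-1}\ge1+\frac{n-1}k$, which
also holds for $n=0$, now yields
\[
  d_n\le\tfrac2k\rho^n-\eps\rho^n
  \le\mu-\eps\rho\bigl(1+\tfrac{n-1}{k}\bigr)=\ell_n .
\]
For $n\ge k$, the difference $v_{n-1}-v_{n-k-1}$ is the sum of the preceding $k$
increments. Since $\alpha(k+1)=\rho^2\le\frac{16}9<2$, induction gives
\[
  d_n\le\frac1k\sum_{j=1}^k\ell_{n-j}-\eps
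  =\ell_n+\alpha\eps\,\frac{k+1}{2}-\eps\le\ell_n .
\]
This proves \eqref{eq:line}.

Summing the increments and maximizing the resulting parabola, we obtain
\[
  v_m\le1+\eta+\sum_{n=1}^m\ell_n
  =a+\frac2k+(\mu-\gamma\eps)\,m-\frac{\alpha\eps}{2}\,m^2\le M(a).
\]
Moreover,
\[
  0<v_m-v_{-1}\le\sum_{n=0}^m\ell_n
  =(m+1)\Bigl(\mu-\frac{\alpha\eps}{2}\,(m+2k-2)\Bigr).
\]
As $k\ge3$, it follows that $m+k+1\le m+2k-2<2\mu/(\alpha\eps)$.
\end{proof}

The next lemma is purely arithmetic. It bounds the duration and the height by
multiples of the same quantity $c/\eps$.

\begin{lemma}\label{lem:const}
We have
\[
  \frac{2\mu}{\alpha\eps}\le 2e\cdot\frac c\eps
  \qquad\text{and}\qquad
  \frac{M(a)+1}{k}\le\frac{e^2}{(k+1)^2}\cdot\frac c\eps .
\]
\end{lemma}

\begin{proof}
From $\rho^k\le e$ and $\rho^2(1-\frac1k)\ge1$ we get
$2\mu/\alpha=4\rho^{k-2}\le4e(1-\frac1k)=2ec$.

For the second inequality, note that $\rho^{k-1}\ge\frac{16}9$ and
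$1\le\gamma\le\frac{10}9$ for $k\ge3$. Expanding the square in $M(a)$ and then
substituting $\eps=\frac2k-\eta$, we find
\begin{align*}
  \frac{\mu^2}{2\alpha\eps}-M(a)-1
  &=\Bigl(k-\frac12\Bigr)\Bigl(\mu-\frac{\gamma\eps}2\Bigr)-2-\eta\\
  &=\Bigl(1-\frac1{2k}\Bigr)\bigl(2\rho^{k-1}-\gamma\bigr)-2
    +\Bigl(\frac{(2k-1)\gamma}{4}-1\Bigr)\eta
  \;\ge\;\frac56\cdot\frac{22}9-2\;>\;0 .
\end{align*}
The arithmetic mean of $2k-1$ copies of $\rho$ and one copy of $\frac k{k-1}$ is
$1+\frac1k+\frac1{2k^2(k-1)}\le e^{1/k}$. The inequality of arithmetic and
geometric means therefore gives $\rho^{2k-1}\le e^2(1-\frac1k)$, and so
\[
  \frac{M(a)+1}{k}\le\frac{\mu^2}{2k\alpha\eps}
  =\frac{2\rho^{2k-1}}{(k+1)^2\,\eps}\le\frac{e^2}{(k+1)^2}\cdot\frac c\eps .
  \qedhere
\]
\end{proof}

\subsection{Stability for slowly varying inputs}\label{sec:slow}

\begin{prop}\label{prop:slow}
Let $1-\frac2k<a<1$. Suppose that $|y_n|\le a$ and $|y_{n+1}-y_n|\le\delta$ for
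all $n\ge0$, where
\begin{equation}\label{eq:criterion}
  a+2e\delta\le1-\frac{e^2}{(k+1)^2}.
\end{equation}
Then $\|v\|_\infty\le M(a)$.
\end{prop}

\begin{proof}
Call a pair of indices $(m,N)$ a \emph{crossing} if $0<N-m\le k+1$ and one of
$v_m,v_N$ is above $1$ while the other is below $-1$. It suffices to show that
there is no crossing. Indeed, every index $m$ with $v_m>1$ then satisfies the
hypotheses of Lemma~\ref{lem:traj}, with $s$ the start of its run of states
above $1$. Thus $v_m\le M(a)$, and the lower bound follows by symmetry.

Suppose that $(m,N)$ is a crossing with $N$ minimal. By symmetry we may assume
$v_N<-1$, and we may choose $m$ so that $v_m$ is the largest of
$v_{N-k-1},\dots,v_{N-1}$. Let $s\ge0$ be the index with
$v_{s-1}\le1<v_s,\dots,v_m$. No crossing ends before $N$, so $v_{N-1}\ge-1$ and
$v_{s-k-1},\dots,v_{s-1}\ge-1$. Hence Lemma~\ref{lem:traj} applies. Together
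with Lemma~\ref{lem:const}, it shows that $N-s\le m-s+k+1\le2ec/\eps$. Using
\eqref{eq:criterion} and the remaining estimates of the two lemmas, we obtain
\[
  1+y_N\;\ge\;1+y_s-\delta(N-s)\;\ge\;(\eps-2e\delta)\,\frac c\eps
  \;\ge\;\frac{e^2}{(k+1)^2}\cdot\frac c\eps\;\ge\;\frac{v_m+1}{k}.
\]
But $q_N=-1$ by \eqref{eq:sat}, so \eqref{eq:rec} gives
\[
  v_N+1=\rho\,(v_{N-1}+1)-\frac{v_{N-k-1}+1}{k}+(1+y_N)
  \;\ge\;-\frac{v_m+1}{k}+(1+y_N)\;\ge\;0 .
\]
This contradicts $v_N<-1$.
\end{proof}

Propositions~\ref{prop:classical} and~\ref{prop:slow} together give the
criterion for sequences stated in the abstract.

\subsection{Stability for bandlimited functions}

Bernstein's inequality \cite[Theorem~11.1.2]{Boas} states that an entire
function $f$ of exponential type at most $\tau$ that is bounded on $\mathbb R$
satisfies $\|f'\|_\infty\le\tau\|f\|_\infty$, with both norms taken on
$\mathbb R$. By Fourier inversion, it applies to every $f\in PW_1(\mathbb R)$
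with $\tau=\pi$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part i) is Proposition~\ref{prop:classical}. In part ii), Bernstein's inequality
gives $|y_{n+1}-y_n|\le\delta:=\pi a/\lambda$. For this $\delta$, the assumption
$\lambda\ge\lambda_1$ is exactly \eqref{eq:criterion}, so
Proposition~\ref{prop:slow} applies.
\end{proof}

\begin{remark}
In \cite{JKL}, Bernstein's inequality is quoted as
$\|f'\|_\infty\le\|f\|_\infty$. With the Fourier normalization used there and
here, the constant is $\pi$. Our threshold $\lambda_1$ includes this factor, so
the theorem of \cite{JKL} holds with $\lambda_0$ exactly as stated.
\end{remark}

\begin{remark}
The qualitative form \cite[Theorem~2.6]{JKL} asks for a threshold and a state
bound that increase with $a$ and decrease with $k$. By Lemma~\ref{lem:const},
one can take $\lambda_1$ and $1+\frac{2e^2}{k(1-a)}$.

The local bound discussed at the end of \cite[Section~4]{JKL} is also retained.
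Under the assumptions of Proposition~\ref{prop:slow} there are no crossings, so
Lemma~\ref{lem:traj} applies to each maximal run of states above $1$. In doing
so, we may replace $a$ by the largest sample $a'$ during the run, as
$a'\ge y_s>1-\frac2k$. The run is therefore bounded by $M(a')$.
\end{remark}

\section{Conclusions and Future Work}\label{sec:conclusion}

We have derived the stability theorem of \cite{JKL}, with a smaller oversampling
threshold, from one comparison argument for the increments of the state and one
linear inequality. Bandlimitedness enters only through the bound on
$|y_{n+1}-y_n|$.

The constants in \eqref{eq:criterion} were chosen to match \cite{JKL}, and we do
not claim that they are optimal. In particular, our argument does not decide
whether a fixed filter with $k\ge3$ is stable for every amplitude below $1$ once
the sampling rate is high enough. It would also be interesting to find a
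comparison principle of the same kind for filters of higher order.

\end{document}
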